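\documentclass{article}

\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PP}[1]{\mathbb{P}\!\left\{{#1}\right\}}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\EEst}[2]{\mathbb{E}\left[{#1}\ \middle|\ {#2}\right]}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}
\newcommand{\nulls}{\mathcal{H}^0}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\fdr}{\textnormal{FDR}}
\newcommand{\fdphat}{\widehat{\textnormal{FDP}}}
\newcommand{\batchbh}{\textnormal{Batch}_{\textnormal{BH}}}
\newcommand{\batchsbh}{\textnormal{Batch}_{\textnormal{St-BH}}}

\title{A Short Proof of FDR Control in Online Batch Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

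\begin{document}
\maketitle

\begin{abstract}
When hypotheses arrive in batches, one can test each batch with an offline method and let its level depend on what came before. Zrnic, Jiang, Ramdas and Jordan showed that two such schemes, $\batchbh$ and $\batchsbh$, control the overall false discovery rate (FDR) under independence and monotonicity. Their proofs rerun the testing process with one $p$-value altered, and rely on the rerun agreeing with the original on a suitable event. We derive both theorems from one elementary inequality for a single random variable, with no agreement between runs and no leave-one-out identity. The argument allows the levels to depend on the numerical values of past $p$-values, a case that the theorems include but in which the agreement can fail.
\end{abstract}

\section{Introduction}

Suppose that a scientist tests many hypotheses and wants the expected fraction of false claims among the discoveries, the \emph{false discovery rate} (FDR), to be small. If all the $p$-values are at hand, the standard tools are the Benjamini--Hochberg (BH) method \citep{BH95} and its adaptive version, Storey-BH \citep{Storey02,Storey04}. If they come one at a time, there are online methods such as LORD \citep{JM18,RYWJ17} and SAFFRON \citep{saffron}. \citet{ZJRJ} connected these two extremes. Their $\batchbh$ and $\batchsbh$ procedures apply BH or Storey-BH to each of a stream of batches, at levels that keep an estimate of the false discovery proportion (FDP) below a target $\alpha$. Their main theorem says that $\batchbh$ has FDR at most $\alpha$ at every time, and a companion theorem says the same of $\batchsbh$.

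The difficulty is that a null $p$-value influences three things at once: its own rejection, the number of rejections in its batch, and the number in later batches. The original proof removes this dependence by resetting the $p$-value to zero and running the process again. It argues that, when the $p$-value was rejected, neither the present count nor the later counts change. It then factorizes an expectation and uses monotonicity to return to the actual run. For $\batchsbh$, a second round follows with the $p$-value reset to one. We know of no other proof for general batch sizes.

In this paper, we leave the dependence in place and use two observations. Given the other $p$-values, the probability of rejecting a null is at most any threshold at which it can be rejected. Also, a non-decreasing function has a smaller mean on a lower interval than overall. Together these give a single chain of three inequalities, and summing it over the nulls proves the main theorem. The same comparison of means, on an upper interval, gives the companion theorem. The first observation goes back to \citet{BR08} in offline testing, and the second was used by \citet{Fisher21} in fully online testing. Our contribution is to combine them so that they handle batches. The proofs are self-contained.

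\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and proves the inequality on which everything rests. Sections~\ref{sec:bh} and~\ref{sec:sbh} state the guarantees for $\batchbh$ and $\batchsbh$, and Section~\ref{sec:discussion} comments on their scope. The Appendix compares our argument with earlier ones and deduces the two theorems from the inequality.

\section{Preliminaries}
\label{sec:prelim}

We work in the setting of \citep{ZJRJ}. Batch $s\in\N$ consists of $p$-values $P_{s,1},\dots,P_{s,n_s}\in[0,1]$, and a fixed set $\nulls_s\subseteq[n_s]$ indexes its true nulls. Each null $p$-value is \emph{super-uniform}: $\PP{P_{s,i}\leq x}\leq x$ for all $x\geq 0$. The batch is tested at a level $\alpha_s\geq 0$, which may be any measurable function of the $p$-values in earlier batches.

Both offline methods are step-up rules. Given a slope $a_s\geq 0$, the number of rejections and the rejected set are
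\[
R_s:=\max\bigl\{k\in\{0,\dots,n_s\}:\ |\{j:P_{s,j}\leq a_sk\}|\geq k\bigr\},
\qquad
\cR_s:=\{j:P_{s,j}\leq a_sR_s\},
\]
where $|\cR_s|=R_s$ by maximality. The slopes are
\[
a_s=\frac{\alpha_s}{n_s}\quad\text{for BH},
\qquad\qquad
a_s=\frac{\alpha_s(1-\lambda_s)}{1+L_s}\quad\text{for Storey-BH},
\]
with $\lambda_s\in(0,1)$ a constant and $L_s:=|\{j:P_{s,j}>\lambda_s\}|$. Lowering a $p$-value in batch $s$ reduces neither the slope nor any of the counts in the definition of $R_s$. Hence $R_s$ is non-increasing in each $P_{s,i}$.

Let $R_s^{(i)}$ be the value that $R_s$ takes when $P_{s,i}$ is replaced by $0$, and let $R_s^+:=\max_{i\in[n_s]}R_s^{(i)}$. A zero $p$-value is always rejected, so $1\leq R_s^{(i)}\leq R_s^+$.

For a given time $t$, write $D_s:=\sum_{r\leq t,\,r\neq s}R_r$ for the number of discoveries outside batch $s$. The total number of discoveries is $R_s+D_s$ for every $s\leq t$. With the convention $0/0=0$, the FDR at time $t$ is therefore
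\begin{equation}
\label{eqn:fdr}
\fdr(t):=\EE{\frac{\sum_{s\leq t}|\nulls_s\cap\cR_s|}{\sum_{s\leq t}R_s}}
=\sum_{s\leq t}\sum_{i\in\nulls_s}\EE{\frac{\One{i\in\cR_s}}{R_s+D_s}}.
\end{equation}

A procedure is called \emph{monotone} if, for all $s\leq t$, lowering one $p$-value in batch $s$ while keeping all the others fixed does not decrease $\sum_{r=s+1}^tR_r$. Earlier batches are unaffected by such a change, so monotonicity says exactly that $D_s$ is non-increasing in each $P_{s,i}$.

\subsection{FDP Estimates via a Single Inequality}

The following lemma bounds one term of \eqref{eqn:fdr}. In it, $U$ stands for a null $p$-value, and $R$ and $D$ count the rejections inside and outside its batch.

\begin{lemma}
\label{lem:main}
Let $U\in[0,1]$ be super-uniform, let $a\geq 0$, and let $R,D:[0,1]\to\{0,1,2,\dots\}$ be non-increasing, with $R(0)\geq 1$. Put $W(u):=R(0)/(R(0)+D(u))$. Then, for every $\lambda\in(0,1)$,
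\[
\EE{\frac{\One{U\leq aR(U)}}{R(U)+D(U)}}
\ \leq\ a\,\EE{W(U)}
\ \leq\ \frac{a}{1-\lambda}\,\EE{W(U)\One{U>\lambda}}.
\]
\end{lemma}

\begin{proof}
Let $I:=\{u\in[0,1]:u\leq aR(u)\}$ and $p:=\PP{U\in I}$. The set $I$ is an interval containing $0$, and $R$ is positive on it. For $u,v\in I$, with $w=\max(u,v)$, we have $v\leq w\leq aR(w)\leq aR(u)$. Thus $I\subseteq[0,aR(u)]$, and super-uniformity gives
\begin{equation}
\label{eqn:p}
p\leq aR(u)\qquad\text{for every }u\in I.
\end{equation}

The function $W$ is non-decreasing. If $[0,1]$ is split into a lower and an upper interval, then no value of $W$ on the lower one exceeds any value on the upper one. So conditioning $U$ on a lower interval cannot raise the mean of $W(U)$, and conditioning on an upper interval cannot reduce it.

The first claim is trivial if $p=0$. Otherwise its left side equals
\[
\EEst{\frac{p}{R(U)+D(U)}}{U\in I}
\leq a\,\EEst{\frac{R(U)}{R(U)+D(U)}}{U\in I}
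\leq a\,\EEst{W(U)}{U\in I}
\leq a\,\EE{W(U)},
\]
where we used \eqref{eqn:p}, then $R(U)\leq R(0)$, and then that $I$ is a lower interval. The second claim follows from $\EE{W(U)}\leq\EEst{W(U)}{U>\lambda}$ and $\PP{U>\lambda}\geq 1-\lambda$.
\end{proof}

\section{Anytime FDR Control via \texorpdfstring{$\batchbh$}{Batch BH}}
\label{sec:bh}

We recall the first family of procedures from \citep{ZJRJ}, and then state the main theorem.

\begin{definition}
\label{def:bh}
A $\batchbh$ procedure with target $\alpha\in(0,1)$ applies BH to every batch, at levels for which
\[
\fdphat_{\batchbh}(t):=\sum_{s\leq t}\alpha_s\frac{R_s^+}{R_s^++D_s}\leq\alpha\qquad\text{for all }t\in\N.
\]
\end{definition}

The fraction multiplying $\alpha_s$ is the largest of the weights $W$ that Lemma~\ref{lem:main} assigns to the hypotheses of batch $s$.

\begin{theorem}[{\citep[Theorem 1]{ZJRJ}}]
\label{thm:bh}
Assume that each null $p$-value is independent of the collection of all other $p$-values. Then every monotone $\batchbh$ procedure satisfies $\fdr(t)\leq\alpha$ for all $t\in\N$.
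\end{theorem}

The non-null $p$-values may depend on one another arbitrarily. The proof is in Appendix~\ref{app:bh}.

\section{Anytime FDR Control via \texorpdfstring{$\batchsbh$}{Batch St-BH}}
\label{sec:sbh}

In the second family, a batch adds nothing to the estimate unless its largest $p$-value exceeds $\lambda_s$.

\begin{definition}
\label{def:sbh}
A $\batchsbh$ procedure with target $\alpha\in(0,1)$ applies Storey-BH to every batch, at levels for which
\[
\fdphat_{\batchsbh}(t):=\sum_{s\leq t}\alpha_s\One{\max_jP_{s,j}>\lambda_s}\frac{R_s^+}{R_s^++D_s}\leq\alpha\qquad\text{for all }t\in\N.
\]
\end{definition}

\begin{theorem}[{\citep[Theorem 2]{ZJRJ}}]
\label{thm:sbh}
Under the independence assumption of Theorem~\ref{thm:bh}, every monotone $\batchsbh$ procedure satisfies $\fdr(t)\leq\alpha$ for all $t\in\N$.
\end{theorem}

As in \citep{ZJRJ}, the rejection threshold is allowed to exceed $\lambda_s$. The proof is in Appendix~\ref{app:sbh}.

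\section{Discussion}
\label{sec:discussion}

Both guarantees come from Lemma~\ref{lem:main} by conditioning and summing. We end with some remarks on what this argument does and does not require.

\paragraph{Monotonicity relative to a distribution.} It suffices that monotonicity hold for pairs of sequences within some set of probability one. By Fubini's theorem, for almost every value of the other $p$-values, the function $D$ is then non-increasing on a set that contains $U$ almost surely. This is enough for the comparison of means, the only step that uses the monotonicity of $D$.

\paragraph{Other offline methods.} The proofs use only three facts about the offline method: rejected $p$-values are at most $a_sR_s$, the count $R_s$ is non-increasing in the $p$-values of its batch, and $R_s^{(i)}\geq1$. They therefore apply unchanged to step-down versions of the two methods, and to Storey-BH with its threshold capped at $\lambda_s$.

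\paragraph{Data-dependent $\lambda_s$.} If $\lambda_s$ is a function of earlier batches, it is constant under the conditioning in Appendix~\ref{app:sbh}. Hence Theorem~\ref{thm:sbh} still holds, provided that the procedure is monotone. An extension of this kind was anticipated in the discussion of \citep{ZJRJ}.

\paragraph{Positive dependence.} \citet{ZJRJ} also treat positively dependent batches, using a different procedure with a more conservative FDP estimate. We do not address that separate result.

\appendix

\section{Super-Uniformity Arguments in Prior Work}

When $D\equiv0$, the first inequality of Lemma~\ref{lem:main} is Lemma 3.2(i) of \citet{BR08}, and the inclusion $I\subseteq[0,aR(u)]$ is the idea of their proof. The practice of using only self-consistency (rejected $p$-values are at most $a_sR_s$) and monotonicity of the rejection count also comes from their paper. Lemma 1 of \citep{ZJRJ}, used there for positive dependence, allows a constant in place of $D$. A constant can account for earlier rejections, but not for later ones, which depend on $U$.

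The comparison of means is a special case of Chebyshev's association inequality. \citet{Fisher21} analyzes LORD and SAFFRON through correlation inequalities of this type: the reciprocal of the total rejection count is negatively correlated with the rejection of a null, and positively correlated with its $p$-value exceeding $\lambda$. There each threshold is set before its $p$-value is seen, whereas the BH threshold depends on that $p$-value. In separate work, \citet{FisherTOAD} improves on the positive-dependence procedure of \citep{ZJRJ}, but that result does not cover $\batchbh$ or $\batchsbh$. The FDP estimates, and the final summation in Appendix~\ref{app:sbh}, are taken from \citep{ZJRJ}.

The rerun argument of \citep{ZJRJ} follows earlier online proofs \citep{JM18,RYWJ17,saffron}. It needs later rejection counts to stay the same when a rejected $p$-value is reset to zero. For BH this is true if the levels depend only on past rejection counts, but it does not follow from the hypotheses of Theorem~\ref{thm:bh}. For example, take batches of size one with independent uniform nulls, and set
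\[
\alpha_1=\alpha/2,\qquad \alpha_2=\alpha(1-P_{1,1})/2,\qquad \alpha_s=0\quad(s\geq3).
\]
The levels sum to at most $\alpha$ and are non-increasing in past $p$-values, so this is a monotone $\batchbh$ procedure. With positive probability, $P_{1,1}\leq\alpha/2$ and $\alpha_2<P_{2,1}\leq\alpha/2$. On this event the first hypothesis is rejected and $R_2=0$, yet resetting $P_{1,1}$ to zero gives $R_2=1$. Passing to the rerun thus enlarges the denominator in \eqref{eqn:fdr}, which is the wrong direction for an upper bound. The proofs below have no such step, and establish the theorems as stated.

\section{Proof of Theorem~\ref{thm:bh}}
\label{app:bh}

Fix $s\leq t$ and $i\in\nulls_s$, and condition on all $p$-values other than $U:=P_{s,i}$. By independence, $U$ remains super-uniform. The level $\alpha_s$ is now a constant, and $R_s=R(U)$ and $D_s=D(U)$ for deterministic functions $R$ and $D$. As noted in Section~\ref{sec:prelim}, both are non-increasing, and $1\leq R(0)=R_s^{(i)}\leq R_s^+$. Hence Lemma~\ref{lem:main} applies, and
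\begin{equation}
\label{eqn:W}
W(U)\leq\frac{R_s^+}{R_s^++D_s}.
\end{equation}

With $a=\alpha_s/n_s$, the event $i\in\cR_s$ implies $U\leq aR(U)$. Apply the first inequality of the lemma and \eqref{eqn:W}, and then average over the other $p$-values:
\[
\EE{\frac{\One{i\in\cR_s}}{R_s+D_s}}\leq\EE{\frac{\alpha_s}{n_s}\,\frac{R_s^+}{R_s^++D_s}}.
\]
Batch $s$ has at most $n_s$ nulls, so \eqref{eqn:fdr} gives $\fdr(t)\leq\mathbb{E}\bigl[\fdphat_{\batchbh}(t)\bigr]\leq\alpha$. \qed

\section{Proof of Theorem~\ref{thm:sbh}}
\label{app:sbh}

The first paragraph of Appendix~\ref{app:bh} holds for Storey-BH as well. Under the same conditioning,
\[
a:=\frac{\alpha_s(1-\lambda_s)}{1+|\{j\neq i:P_{s,j}>\lambda_s\}|}
\]
is a constant. Since $a\geq a_s$, the event $i\in\cR_s$ again implies $U\leq aR(U)$. When $U>\lambda_s$, the denominator of $a$ equals $L_s$. Apply both inequalities of Lemma~\ref{lem:main} with $\lambda=\lambda_s$, use \eqref{eqn:W}, and average over the other $p$-values:
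\[
\EE{\frac{\One{i\in\cR_s}}{R_s+D_s}}\leq\EE{\alpha_s\,\frac{\One{P_{s,i}>\lambda_s}}{L_s}\,\frac{R_s^+}{R_s^++D_s}}.
\]
By the definition of $L_s$, we have $\sum_{i\in\nulls_s}\One{P_{s,i}>\lambda_s}/L_s\leq\One{\max_jP_{s,j}>\lambda_s}$. So \eqref{eqn:fdr} gives $\fdr(t)\leq\mathbb{E}\bigl[\fdphat_{\batchsbh}(t)\bigr]\leq\alpha$. \qed

\end{document}
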